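# THE EXACT LIPSCHITZ CONSTANT OF THE RELAXED PROJECTION STEP AND THE STABILITY OF THE DOUBLE INERTIAL RELAXED PROJECTION ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The double inertial relaxed projection algorithm (DIRPA) of Zou and Ye enlarges the half-space of the subgradient extragradient algorithm by $\gamma$ times a squared residual. We show that this enlargement is a regularization. For $\gamma=0$, the projection step can be discontinuous. For an $L$-Lipschitz operator, a fixed step-size with $\lambda L\le\mu<1$, and $0<\gamma\le1-\mu$, the step is Lipschitz continuous, and we find its exact worst-case constant. Two stability results follow for pseudomonotone variational inequalities under the assumptions of Zou and Ye. First, DIRPA with enlargements $\gamma_n$ and projection errors $\varepsilon_n$ converges weakly if $\sum\varepsilon_n/\gamma_n<\infty$. This condition is sharp when $\gamma_n$ converges and $\varepsilon_n/\gamma_n$ varies slowly. Second, with a fixed step-size and an error bound, the limit is a locally Hölder function of the starting points, with an exponent of optimal order $1/\log(1/\gamma)$. For $\gamma=0$, the limit can be discontinuous.

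**Keywords.** Variational inequalities, Relaxed projection algorithm, Double inertial step, Lipschitz constant, Inexact projection.

## 1. Introduction

Throughout, $\mathbb H$ is a real Hilbert space, $C\subseteq\mathbb H$ is nonempty, closed and convex, and $F:\mathbb H\to\mathbb H$ is $L$-Lipschitz continuous. The variational inequality (VI) asks for $x^*\in C$ with
$$\langle F(x^*),y-x^*\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$
We write $S$ for its solution set.

The extragradient algorithm of Korpelevich [1] iterates the Lipschitz map
$$w\mapsto P_C(w-\lambda F(y)),\qquad y=P_C(w-\lambda F(w)).$$
In the subgradient extragradient algorithm (SEGA), Censor, Gibali and Reich [2] replaced the outer projection by a projection onto a half-space. Anh [3] enlarged this half-space by a multiple of the squared residual. With this enlargement, one step of SEGA becomes
$$\begin{cases}y=P_C(w-\lambda F(w)),\\ T=\{x\in\mathbb H:\langle w-\lambda F(w)-y,x-y\rangle\le\gamma\|w-y\|^2\},\\ U_\gamma(w)=P_T(w-\lambda F(y)).\end{cases}\tag{1.2}$$

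Yao, Iyiola and Shehu [4] combined $U_0$ with two inertial steps and a self-adaptive step-size. Recently, Zou and Ye [5] did the same with $U_\gamma$ and proved weak convergence of the resulting algorithm, DIRPA. In their proof the enlargement is only a cost: it subtracts $2\gamma$ from a descent coefficient [5, (3.10)]. This raises a question:

*Which property does the algorithm have for $\gamma>0$ that it lacks for $\gamma=0$?*

We show that the answer is stability. Put
$$\sigma=\sigma(\mu,\gamma):=\frac{\mu+\sqrt{\mu^2+4\gamma}}2,\qquad \Lambda:=(1+\mu)\frac{\sigma^2}{\gamma}+2\sigma.\tag{1.3}$$

1. If $\lambda L\le\mu<1$ and $0<\gamma\le1-\mu$, then $U_\gamma$ is $\Lambda$-Lipschitz (Theorem 3.6). A pseudomonotone problem attains this constant, and $U_0$ can be discontinuous (Example 4.1).
2. Under Assumption 3.2, which covers the setting of [5] with $\gamma\ge0$, DIRPA tolerates projection errors with $\sum\varepsilon_n/\gamma_n<\infty$ (Theorem 3.8). If this series diverges, the ratio of its consecutive terms tends to one, and $\gamma_n$ converges, then a run started at a suitable index can be unbounded (Example 4.2).
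3. Under the same assumption, with a fixed step-size and an error bound, the limit depends Hölder continuously on the starting points, with exponent $c/\log(2/\gamma)$ on bounded sets (Theorem 3.9). Continuity can fail for $\gamma=0$ (Example 4.3). The order of the exponent is optimal already without inertia (Example 4.4).

The closest stability result that we know is due to Dong, Gibali, Jiang and Tang [6]. They allow summable perturbations in SEGA, but place them inside the projections, so the half-space still contains $C$. Díaz Millán, Ferreira and Ugon [7] allow feasible inexact projections in Korpelevich's algorithm, which uses no half-space. Here the error is in the output of $P_C$. The computed point may be infeasible, and the half-space built from it may cut off solutions.

Section 2 collects the tools that we need. Section 3 states the algorithm and proves the three theorems. Section 4 gives the examples that show their sharpness.

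## 2. Preliminaries

We denote weak convergence by $\rightharpoonup$ and put $[t]_+=\max\{t,0\}$.

**Definition 2.1.** The mapping $F$ is *pseudomonotone* on $\mathbb H$ if, for all $x,y\in\mathbb H$, the inequality $\langle F(x),y-x\rangle\ge0$ implies $\langle F(y),y-x\rangle\ge0$.

A monotone mapping multiplied by a positive function is pseudomonotone. For a continuous pseudomonotone $F$, Minty's lemma states that
$$S=\{p\in C:\langle F(y),y-p\rangle\ge0,\ \forall y\in C\}.\tag{2.1}$$
In particular, $S$ is closed and convex. The metric projection satisfies
$$\langle x-P_C(x),y-P_C(x)\rangle\le0,\quad\forall x\in\mathbb H,\ y\in C.\tag{2.2}$$
We also use the fact that a Lipschitz curve in $\mathbb H$ is differentiable almost everywhere and is the integral of its derivative.

**Lemma 2.2.** ([8]) *Let $S\neq\emptyset$. If $\|x^n-p\|$ converges for each $p\in S$ and all weak sequential cluster points of $\{x^n\}$ belong to $S$, then $\{x^n\}$ converges weakly to a point of $S$.*

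**Lemma 2.3.** ([9]) *Let $V_n,b_n,\eta_n\ge0$ satisfy $V_{n+1}\le V_n-b_n+\eta_n(1+V_n)$ and $\sum\eta_n<\infty$. Then $V_n$ converges and $\sum b_n<\infty$.*

The next lemma follows the argument of Vuong [10] and [5, Lemma 3.8].

**Lemma 2.4.** *Let $F$ be pseudomonotone and let $\|F(\cdot)\|$ be sequentially weakly lower semicontinuous. If $\inf\lambda_k>0$, $w^k\rightharpoonup z$ and $w^k-P_C(w^k-\lambda_kF(w^k))\to0$, then $z\in S$.*

*Proof.* Since $C$ is weakly closed, $z\in C$. We may assume $F(z)\ne0$, so that $\liminf\|F(w^k)\|>0$. Fix $x\in C$. By (2.2), $c_k:=[\langle F(w^k),w^k-x\rangle]_+\to0$. The points
$$v^k:=x+c_kF(w^k)/\|F(w^k)\|^2$$
converge to $x$ and satisfy $\langle F(w^k),v^k-w^k\rangle\ge0$. Hence $\langle F(v^k),v^k-w^k\rangle\ge0$. In the limit, $\langle F(x),x-z\rangle\ge0$, and (2.1) applies. □

## 3. Algorithm and Its Stability Analysis

We state DIRPA with a variable enlargement and an inexact projection, and omit the stopping test.

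**Algorithm 3.1.**

***Step 1.*** Choose $\mu\in(0,1)$, $\lambda_1>0$, tolerances $\varepsilon_n\ge0$, and $x^0,x^1\in\mathbb H$. Set $n:=1$.

***Step 2.*** Put
$$z^n=x^n+\delta_n(x^n-x^{n-1}),\qquad\omega^n=x^n+\theta_n(x^n-x^{n-1}),$$
and take any $y^n\in\mathbb H$ with
$$\|y^n-P_C(\omega^n-\lambda_nF(\omega^n))\|\le\varepsilon_n.$$

***Step 3.*** Compute
$$\begin{cases}T_n=\{x\in\mathbb H:\langle\omega^n-\lambda_nF(\omega^n)-y^n,x-y^n\rangle\le\gamma_n\|\omega^n-y^n\|^2\},\\ u^n=P_{T_n}(\omega^n-\lambda_nF(y^n)),\\ x^{n+1}=(1-\alpha_n)z^n+\alpha_nu^n.\end{cases}$$

***Step 4.*** Put
$$\lambda_{n+1}=\min\Big\{\lambda_n,\frac{\mu\|\omega^n-y^n\|}{\|F(\omega^n)-F(y^n)\|}\Big\},$$
where the fraction is $+\infty$ if its denominator vanishes. Increase $n$ by one and return to Step 2.

**Assumption 3.2.**

(I) $F$ is pseudomonotone and $L$-Lipschitz on $\mathbb H$, $S\ne\emptyset$, and $\|F(\cdot)\|$ is sequentially weakly lower semicontinuous.

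(II) $0\le\gamma_n\le\bar\gamma<1-\mu$.

(III) The sequences $\alpha_n\in(0,1]$ and $\theta_n,\delta_n\ge0$ converge to $\alpha>0$, $\theta$ and $\delta$. With $\beta:=\alpha\theta+(1-\alpha)\delta$,
$$\beta<1,\qquad\alpha(1+2\theta)\le1+\beta,\qquad2\alpha\le(1-\beta)\big(1-\beta+\alpha(1+2\theta)\big).\tag{3.1}$$

**Remark 3.3.** Condition (III) holds for $\alpha_n=1$, $\theta_n=\delta_n=0$. It also follows from [5, Assumption 3.2(V)–(VI)]. There the sequences are monotone, and their limits satisfy $\theta\le1$, $\delta<1$, $\alpha<1/3$ and $2\alpha\le(1-\alpha)(1-\delta)^2$. With $m=(1-\alpha)(1-\delta)$, we then have $1-\beta\ge m>0$ and $m(m+\alpha)\ge m(1-\delta)\ge2\alpha$. These facts give (3.1).

**Remark 3.4.** The sequence $\{\lambda_n\}$ is nonincreasing and bounded below by $\min\{\lambda_1,\mu/L\}$. Thus $\mu_n:=\mu\lambda_n/\lambda_{n+1}\to\mu$, and
$$\lambda_n\|F(\omega^n)-F(y^n)\|\le\mu_n\|\omega^n-y^n\|.$$
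If $\lambda_1L\le\mu$, the step-size is constant.

By (1.3), $\sigma\ge\mu$ and $\sigma(\sigma-\mu)=\gamma$. Moreover, $\sigma$ increases with $\gamma$ and equals one at $\gamma=1-\mu$. In the first lemma, $y$ need not be a projection.

**Lemma 3.5.** *Let $w,y\in\mathbb H$, $\mu>0$ and $\gamma\ge0$. Put*
$$r=w-y,\qquad a=r-\lambda F(w),\qquad e=\lambda(F(w)-F(y)),$$
*and suppose that $\|e\|\le\mu\|r\|$. Let $u$ be the projection of $w-\lambda F(y)$ onto $T=\{x:\langle a,x-y\rangle\le\gamma\|r\|^2\}$. Then*
$$u=w-\lambda F(y)-ta,\qquad t=\frac{[\langle a,a+e\rangle-\gamma\|r\|^2]_+}{\|a\|^2},\tag{3.2}$$
*where $t:=0$ if $a=0$. Furthermore:*

(1) $\|u-y\|\le\sigma\|r\|$;

(2) *if $t>0$, then $\|a\|\ge(\sigma-\mu)\|r\|$;*

(3) *if $\gamma>0$, then $t\le1+\mu^2/(4\gamma)$.*

*Proof.* Since $w-\lambda F(y)=y+a+e$, (3.2) is the formula for the projection onto a half-space.

1. As $y\in T$, (2.2) gives
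$$\|u-y\|^2\le\langle a+e,u-y\rangle\le\gamma\|r\|^2+\mu\|r\|\|u-y\|.$$
Solving this quadratic inequality proves (1).

2. If $t>0$, then $\|a\|(\|a\|+\mu\|r\|)>(\sigma-\mu)\sigma\|r\|^2$, which implies (2).

3. For $a\ne0$ and $x=\|r\|/\|a\|$, we have $t\le[1+\mu x-\gamma x^2]_+\le1+\mu^2/(4\gamma)$. □

The following theorem needs no monotonicity assumption.

**Theorem 3.6.** *Let $\lambda L\le\mu<1$ and $0<\gamma\le1-\mu$. Then*
$$\|U_\gamma(w)-U_\gamma(\tilde w)\|\le\Lambda\|w-\tilde w\|,\quad\forall w,\tilde w\in\mathbb H.$$

*Proof.* Put $\kappa=\sigma^2/\gamma=\sigma/(\sigma-\mu)$ and $B=\mu+2\sigma$. Then $\mu<\sigma\le1$ and
$$\Lambda=1+B+(\kappa-1)(1+\mu).\tag{3.3}$$

*1. Reduction to a derivative.* Let $w$ move along a segment with unit velocity $v$. Put $y=P_C(w-\lambda F(w))$ and use the notation of Lemma 3.5. The curves $y,r,a,e$ are Lipschitz, and $w-\lambda F(y)$ has Lipschitz constant at most $1+\mu(1+\mu)\le\Lambda$.

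Since $t$ is bounded, $u$ is continuous. It is locally Lipschitz where $a\ne0$, and it equals $w-\lambda F(y)$ where $a=0$. Splitting the segment at the first and last zero of $a$, we see that it suffices to prove $\|u'\|\le\Lambda$ almost everywhere on $\{a\ne0\}$.

Fix an interior point of this set at which $t$ and all the curves involved are differentiable. If $t=0$, then $t'=0$ because $t\ge0$, and the bound follows. So let $t>0$.

Put $s=\|a\|$ and $\hat a=a/s$. Decompose each vector as $x=x_1\hat a+x_\perp$ with $x_\perp\perp\hat a$. Set
$$b=(\lambda F(w))',\qquad c=(\lambda F(y))',\qquad m=\|y'\|.$$
Then $\|b\|\le\mu$, $\|c\|\le\mu m$ and $v-b=y'+a'$. By (2.2), $y$ maximizes $\langle a,\cdot\rangle$ over $C$, so $y_1'=0$. Adding (2.2) at two nearby points gives $\langle y',a'\rangle\ge0$. Hence $\|a'\|^2+m^2\le(1+\mu)^2$, and
$$\|a'\|\le1+\mu-\frac{m^2}{2(1+\mu)}.\tag{3.4}$$
We also have $\langle v,y'\rangle\ge m^2-\|b_\perp\|m$ and $\langle v,a'\rangle\ge\|a'\|^2-\mu\|a'\|$. Since $r'=v-y'$, it follows that
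$$\|r'\|^2\le1+2\|b_\perp\|m-m^2,\qquad\|v-a'\|^2\le1+\mu^2.\tag{3.5}$$

*2. The derivative as a convex combination.* As $t>0$, the identity $\langle a,u-y\rangle=\gamma\|r\|^2$ holds near the chosen point. Moreover, $u-y=p\hat a+e_\perp$, where
$$p=\gamma\|r\|^2/s=s+e_1-ts\ge0.$$
Differentiating this identity and (3.2), we obtain
$$u_1'=\frac{2\gamma\langle r,r'\rangle-pa_1'-\langle e_\perp,a_\perp'\rangle}{s},\qquad u_\perp'=v_\perp-c_\perp-ta_\perp'.\tag{3.6}$$
Let $\vartheta=ts/(s+e_1)\in(0,1]$. Then
$$t=\vartheta(1+e_1/s),\qquad p/s=(1-\vartheta)(1+e_1/s).$$
Lemma 3.5(2) gives $\|e\|/s\le\kappa-1$. Therefore
$$(\gamma\|r\|/s)^2=\gamma p/s\le(1-\vartheta)\sigma^2\le(1-\vartheta/2)^2\sigma^2.$$
So we may write $2\gamma\langle r,r'\rangle/s=(2-\vartheta)\sigma j$ with $|j|\le\|r'\|$. Since $a_1'=v_1-b_1$, (3.6) becomes $u'=(1-\vartheta)W_0+\vartheta W_1$, where
$$\begin{aligned}W_0&=[v_\perp-v_1\hat a]+[(b_1+2\sigma j)\hat a-c_\perp]-\frac{\langle e,a'\rangle\hat a}{s},\\ W_1&=[v_\perp-a_\perp']+[\sigma j\hat a-c_\perp]-\frac{\langle e_\perp,a_\perp'\rangle\hat a+e_1a_\perp'}{s}.\end{aligned}$$
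In each line, the fraction has norm at most $(\kappa-1)\|a'\|$.

*3. The estimate of $W_0$.* The first bracket has norm one. The Cauchy–Schwarz inequality and (3.5) give
$$\begin{aligned}(b_1+2\sigma j)^2&\le B(b_1^2/\mu+2\sigma j^2)\\&\le B\big(B-\|b_\perp\|^2/\mu+4\sigma\|b_\perp\|m-2\sigma m^2\big)\\&\le B\big(B+(4\mu\sigma^2-2\sigma)m^2\big).\end{aligned}$$
Also $\|c_\perp\|^2\le\mu^2m^2\le B\sigma m^2/3$. By the arithmetic–geometric mean inequality, the second bracket has norm at most $B+\frac\sigma2(4\mu\sigma-\frac53)m^2$. Using (3.3), (3.4) and $\sigma\le1$, we get
$$\|W_0\|\le\Lambda+\frac{m^2}2\Big(\Big[4\mu-\frac53\Big]_+-\frac{\mu}{1-\mu^2}\Big).$$
The last factor is negative. Indeed,
$$3(1-\mu^2)\Big(\frac\mu{1-\mu^2}-4\mu+\frac53\Big)=12\mu\Big(\mu-\frac23\Big)^2+\Big(11\mu^2-\frac{43}3\mu+5\Big),$$
and the final quadratic has negative discriminant. Thus $\|W_0\|\le\Lambda$.

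*4. The estimate of $W_1$.* By (3.5), the first bracket has norm at most $\sqrt{1+\mu^2}\le1+\mu/2$. The second has norm at most
$$\sigma\sqrt{j^2+m^2}\le\sigma\sqrt{1+2\mu(1+\mu)}\le\sigma+\tfrac32\mu.$$
The sum of these bounds is $1+\sigma+2\mu\le1+B$. By (3.3) and (3.4), $\|W_1\|\le\Lambda$. Hence $\|u'\|\le\Lambda$. □

We now return to Algorithm 3.1 and write
$$\Delta_n=x^n-x^{n-1},\quad r^n=\omega^n-y^n,\quad g^n=\omega^n-u^n,\quad\beta_n=\alpha_n\theta_n+(1-\alpha_n)\delta_n.$$
Then
$$\Delta_{n+1}=\beta_n\Delta_n-\alpha_ng^n.\tag{3.7}$$
Following a device of Attouch and Cabot [11], put
$$\ell_n=\sum_{k\ge n}\beta_n\cdots\beta_k,\qquad\xi^n=x^n+\ell_n\Delta_n,\qquad A_n=\alpha_n(1+\ell_{n+1}).$$
We have $\ell_n\to\beta/(1-\beta)$ and $A_n\to A:=\alpha/(1-\beta)$. Since $\ell_n=\beta_n(1+\ell_{n+1})$, (3.7) gives $\xi^{n+1}=\xi^n-A_ng^n$.

**Lemma 3.7.** *Let Assumption 3.2 hold. There are $k,c>0$ and $N$ such that, for all $p\in S$ and $n\ge N$, the quantity $V_n(p):=\|\xi^n-p\|^2+k\|\Delta_n\|^2$ satisfies*
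$$V_{n+1}(p)\le V_n(p)-c(\|\Delta_n\|^2+\|r^n\|^2)-2A_n\langle g^n,y^n-p\rangle.\tag{3.8}$$
*If $\lambda_1L\le\mu$, then $k,c,N$ depend only on $\mu$, $\bar\gamma$ and the sequences in* (III).

*Proof.* By Remark 3.4 and Lemma 3.5(1), there is $\bar\sigma<1$ such that $\|r^n-g^n\|\le\bar\sigma\|r^n\|$ for large $n$. This is the relative error condition of Solodov and Svaiter [12]. If $\lambda_1L\le\mu$, it holds for all $n$ with $\bar\sigma=\sigma(\mu,\bar\gamma)$. With $\nu=(1-\bar\sigma)/(1+\bar\sigma)$, it implies
$$(1-\bar\sigma)\|r^n\|\le\|g^n\|\le(1+\bar\sigma)\|r^n\|,\qquad2\langle g^n,r^n\rangle\ge(1+\nu)\|g^n\|^2.\tag{3.9}$$
Since $\xi^n-p=(y^n-p)+r^n-(\theta_n-\ell_n)\Delta_n$, we obtain
$$\|\xi^{n+1}-p\|^2\le\|\xi^n-p\|^2-2A_n\langle g^n,y^n-p\rangle-Q_n,$$
where
$$Q_n=A_n(1+\nu-A_n)\|g^n\|^2-2A_n(\theta_n-\ell_n)\langle g^n,\Delta_n\rangle.$$
By (3.7), $Q_n$ is a quadratic form in $(\Delta_n,\Delta_{n+1})$ with convergent scalar coefficients. Write the limiting form as
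$$Q(d,d')=c_1\|d'+d\|^2+c_2\|d'-d\|^2+k(\|d'\|^2-\|d\|^2).$$
Taking $d'=d$ and $d'=-d$, we find
$$4c_1=\frac\nu A+\frac{(1-\beta)(1-\beta+\alpha(1+2\theta))-2\alpha}{\alpha(1-\beta)},$$
$$4c_2=\frac{A(1+\beta)^2}{\alpha^2}\Big(1+\nu-\frac{\alpha(1+2\theta)}{1+\beta}\Big).$$
Both are positive by (3.1). Since $Q(d,\beta d)=0$, also $k>0$. Thus, for large $n$,
$$Q_n\ge k(\|\Delta_{n+1}\|^2-\|\Delta_n\|^2)+\min\{c_1,c_2\}(\|\Delta_n\|^2+\|\Delta_{n+1}\|^2).$$
Finally, (3.7) and (3.9) bound $\|r^n\|^2$ by a constant multiple of $\|\Delta_n\|^2+\|\Delta_{n+1}\|^2$. This proves (3.8). □

By (3.2), $g^n=\lambda_nF(y^n)+t_na^n$, where $t_n\ge0$ and $a^n=r^n-\lambda_nF(\omega^n)$. Hence (2.1) and (2.2) give
$$\langle g^n,y^n-p\rangle\ge0\quad\text{if }\varepsilon_n=0\text{ and }p\in S.\tag{3.10}$$

**Theorem 3.8.** *Let Assumption 3.2 hold and suppose that*
$$\sum_{n=1}^\infty\frac{\varepsilon_n}{\gamma_n}<\infty,\tag{3.11}$$
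*where $0/0:=0$. Then every sequence $\{x^n\}$ generated by Algorithm 3.1 converges weakly to a point of $S$.*

*Proof.* Fix $p\in S$ and put $\eta_n=\varepsilon_n/\gamma_n$, so that $\varepsilon_n\le\eta_n\to0$. Let
$$\bar y^n=P_C(\omega^n-\lambda_nF(\omega^n)),\qquad\bar a^n=\omega^n-\lambda_nF(\omega^n)-\bar y^n.$$
We have $\langle\bar a^n,\bar y^n-p\rangle\ge0$ and $\langle F(\bar y^n),\bar y^n-p\rangle\ge0$. Since $\|a^n-\bar a^n\|=\|y^n-\bar y^n\|\le\varepsilon_n$,
$$\begin{aligned}\langle a^n,y^n-p\rangle&\ge-\varepsilon_n(\|\bar a^n\|+\|y^n-p\|),\\ \langle F(y^n),y^n-p\rangle&\ge-\varepsilon_n(\|F(\bar y^n)\|+L\|y^n-p\|).\end{aligned}$$
By Lipschitz continuity, each norm on the right is at most a constant multiple of $1+\|\omega^n-p\|$, and hence of $1+V_n(p)$.

If $\varepsilon_n>0$ and $n$ is large, Lemma 3.5(3), applied with $\mu_n$, gives $t_n\le2/\gamma_n$. Together with (3.10), this shows that for some $K$ and all large $n$,
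$$\langle g^n,y^n-p\rangle\ge-K\eta_n(1+V_n(p)).$$
By (3.8) and Lemma 2.3, $V_n(p)$ converges, $\Delta_n\to0$ and $r^n\to0$. Therefore $\|x^n-p\|$ converges, $x^n-\omega^n\to0$ and $\omega^n-\bar y^n\to0$. Lemmas 2.4 and 2.2 finish the proof. □

For exact projections and $\gamma_n\equiv\gamma$, let $\Phi_\gamma(X)$ denote the weak limit of the run that starts from $X=(x^0,x^1)$. We give $\mathbb H^2$ the maximum norm.

**Theorem 3.9.** *Let Assumption 3.2 hold with $\lambda_1L\le\mu$, $\varepsilon_n\equiv0$ and $\gamma_n\equiv\gamma\in(0,\bar\gamma]$.*

(1) *The map $\Phi_\gamma$ is norm continuous at every $X$ whose run converges strongly. In particular, it is continuous if $\dim\mathbb H<\infty$.*

(2) *Suppose that on each bounded subset of $\mathbb H$ there is a constant $E$ such that*
$$\operatorname{dist}(w,S)\le E\|w-P_C(w-\lambda_1F(w))\|.\tag{3.12}$$
*Then, for each bounded $D\subset\mathbb H^2$, there are $K_D,c_D>0$, independent of $\gamma$, such that*
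$$\|\Phi_\gamma(X)-\Phi_\gamma(\tilde X)\|\le K_D\|X-\tilde X\|^{c_D/\log(2/\gamma)},\quad\forall X,\tilde X\in D.$$

*Proof.* Tildes refer to the run from $\tilde X$. Since $\Lambda\le4/\gamma$, Theorem 3.6 provides $K\ge4$, independent of $\gamma$, such that
$$\|x^{n+1}-\tilde x^{n+1}\|\le(K/\gamma)^n\|X-\tilde X\|,\quad n\ge0.\tag{3.13}$$
By (3.8) and (3.10), $V_n(p)$ is nonincreasing for $n\ge N$. As $\xi^n\rightharpoonup\Phi_\gamma(X)$,
$$\|\Phi_\gamma(X)-p\|^2\le V_n(p),\quad\forall p\in S,\ n\ge N.\tag{3.14}$$

1. Take $p=\Phi_\gamma(X)$ and fix $n\ge N$. Applying (3.14) to $\tilde X$ and using (3.13), we get
$$\limsup_{\tilde X\to X}\|\Phi_\gamma(\tilde X)-p\|^2\le V_n(p).$$
The right-hand side tends to zero if $x^n\to p$.

2. By (3.9) and (3.10), $\|u^n-p\|\le\|\omega^n-p\|$. This bounds the first $N$ iterates, and the monotonicity of $V_n(p)$ bounds the later ones. Thus all runs from $D$ stay in one bounded set, independent of $\gamma$.

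Let $v_n=\min_{p\in S}V_n(p)$. By (3.12), $v_n$ is at most a constant multiple of $\|r^n\|^2+\|\Delta_n\|^2$. Hence (3.8) gives $v_{n+1}\le\rho^2v_n$ for $n\ge N$ and some $\rho\in(0,1)$. Taking $p=P_S(\xi^n)$ in (3.14), we deduce that
$$\|\Phi_\gamma(X)-x^{n+1}\|\le K_1\rho^n,\quad n\ge0,$$
where $K_1$ and $\rho$ are independent of $\gamma$ and $X\in D$. With $d=\|X-\tilde X\|$, it follows that
$$\|\Phi_\gamma(X)-\Phi_\gamma(\tilde X)\|\le(K/\gamma)^nd+2K_1\rho^n.$$
If $0<d\le1$, choose the largest $n$ with $(K/(\gamma\rho))^nd\le1$. The right-hand side is then at most $(1+2K_1)\rho^{-1}d^h$, where
$$h=\frac{\log(1/\rho)}{\log(K/(\gamma\rho))}\ge\frac{c_D}{\log(2/\gamma)}$$
for a suitable $c_D>0$. The case $d>1$ follows from boundedness. □

**Remark 3.10.** In finite dimensions, (3.12) holds whenever $C$ is polyhedral and $F$ is piecewise affine. The inverse of the residual map is then a polyhedral multifunction, and such multifunctions are locally upper Lipschitz by Robinson's theorem [13].

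## 4. Examples and Sharpness

In each example the initial step-size is one and $L\le\mu$, so the step-size remains one.

**Example 4.1 (the constant $\Lambda$ is attained).** Let $0\le\gamma\le1-\mu$, $\mathbb H=\mathbb R$, $C=[0,\infty)$ and
$$F(w)=1+\sigma-\mu\min\{w,1\}.$$
This mapping is $\mu$-Lipschitz. It is positive, hence pseudomonotone, and $S=\{0\}$.

For $0\le w<1$, we have $y=0$. The point $w-F(0)$ is less than $-\sigma$, while $T$ is a half-line whose left endpoint is at least $-\sigma$. So $U_\gamma(w)$ is that endpoint:
$$U_\gamma(w)=-\frac{\gamma w^2}{1+\sigma-(1+\mu)w}.\tag{4.1}$$
For $\gamma>0$,
$$\lim_{w\uparrow1}|U_\gamma'(w)|=\frac{2\gamma}{\sigma-\mu}+\frac{(1+\mu)\gamma}{(\sigma-\mu)^2}=\Lambda.$$
For $\gamma=0$, the map $U_0$ vanishes on $[0,1)$. At $w=1$, however, $T=\mathbb R$ and $U_0(1)=-\mu$.

**Remark 4.1.** The square in (1.2) is essential. Suppose that it is replaced by a power $q>0$ with $q\ne2$. Rescaling the problem by $h>0$ then preserves Lipschitz constants and changes $\gamma$ into $\gamma h^{q-2}$, which can be arbitrarily small. Formula (4.1) holds with $w^q$ in place of $w^2$. Hence no Lipschitz bound in terms of $\mu,\gamma,q$ exists.

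**Example 4.2 (condition (3.11) is sharp).** *Let Assumption 3.2* (II)–(III) *hold and let $\gamma_n,\varepsilon_n>0$. Suppose that $\gamma_n$ converges and that $\eta_n=\varepsilon_n/\gamma_n$ satisfies*
$$\eta_{n+1}/\eta_n\to1,\qquad\sum\eta_n=\infty.$$
*Then there is a problem of dimension at most three, satisfying* (I), *on which Algorithm 3.1, started at a suitable index, has an unbounded run.*

*Proof.* If $\lim\gamma_n>0$, then $\sum\varepsilon_n=\infty$. Take $C=\mathbb R$, $F=0$, $x^0=x^1$ and $y^n=\omega^n+\varepsilon_n$. Then $g^n=-(1-\gamma_n)\varepsilon_n$, and (3.7) gives $x^n\to\infty$. From now on, let $\gamma_n\to0$.

*1. The problem.* Put $b=\mu/4$. On $C=\mathbb H=\mathbb C\times\mathbb R$, define
$$F(v,h)=\Big(\frac{i\pi}{M}\big(1+b\cos(M\arg v)\big)v,\ 0\Big),\qquad F(0,h)=0,$$
where $M$ is a large integer. This is a skew linear map multiplied by a positive function, so it is pseudomonotone. Its Lipschitz constant is at most $2\pi/M+\pi b\le\mu$, and $S=\{0\}\times\mathbb R$.

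By Dirichlet's approximation theorem, there are positive integers $P,Q$ with $|P-AQ|<Ab(1-\pi b)$. Set
$$\psi_n=\frac\pi2+\frac{(1-2nP)\pi}{2Q},\qquad z=e^{-i\pi P/(QM)},\qquad\zeta=\frac{(1-z)(z-\beta)}{\alpha((1+\theta)z-\theta)}.$$
The angles $\psi_n$ take finitely many values modulo $2\pi$, and $|\cos\psi_n|\ge\sin\frac\pi{2Q}\ge1/Q$. Let $\bar w_n=(e^{i\psi_n/M},0)$, $\bar g_n=(\zeta e^{i\psi_n/M},0)$ and
$$J(w,g)=\langle g-F(w-F(w)),\,F(w)-g\rangle.$$

Divide the complex components of $F(\bar w_n)$, $F(\bar w_n-F(\bar w_n))$ and $\bar g_n$ by $\frac{i\pi}Me^{i\psi_n/M}$. As $M\to\infty$, the quotients tend, uniformly in $n$, to
$$1+b\cos\psi_n,\qquad1-b\cos(\psi_n-\pi b\cos\psi_n),\qquad\frac P{AQ}.$$
The two cosines differ by at most $\pi b|\cos\psi_n|$. So the first two numbers lie on opposite sides of one, at distance at least $b(1-\pi b)/Q$ from it. The third lies strictly between them. We can therefore fix $M$ such that $\inf_nJ(\bar w_n,\bar g_n)>0$.

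*2. The sequence.* Let $R_n=\epsilon\eta_n$, where $\epsilon>0$ will be chosen last. Prescribe
$$x^n=\Big(\frac{R_ne^{i\psi_n/M}}{1+\theta-\theta/z},\ d\sum_{j=1}^nR_j\Big),\qquad d>0.$$
This sequence is unbounded. Define $\omega^n$ as in the algorithm and $g^n$ by (3.7). The complex component of $\omega^n/R_n-\bar w_n$ tends to zero, and
$$g^n/R_n-\bar g_n\to(0,-d/A).$$
The mapping $F$ is positively homogeneous and independent of $h$. Fix $d$ so small that $d^2/A^2<\inf_nJ(\bar w_n,\bar g_n)$. Then there are $c,K>0$, independent of $\epsilon$, such that for large $n$,
$$J(\omega^n,g^n)\ge cR_n^2,\qquad cR_n\le\|F(\omega^n)\|\le KR_n,\qquad\|g^n\|\le KR_n.\tag{4.2}$$

*3. The errors.* Fix a large $n$ and write $w=\omega^n$, $g=g^n$, $\bar y=w-F(w)$ and $k=g-F(\bar y)$. For $t\ge2$, the contraction principle gives a unique solution $a_t$ of
$$ta_t=g-F(\bar y-a_t).$$
It depends continuously on $t$, and $\|ta_t-k\|\le\|a_t\|\le2\|k\|/t$.

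Take $y^n=\bar y-a_t$. The normal vector of $T_n$ is then $a_t$, and $w-g=w-F(y^n)-ta_t$. Thus $u^n=w-g$ provided this point lies on the boundary of $T_n$, that is, provided
$$\gamma_n=\Gamma_n(t):=\frac{\langle a_t,F(w)-g+a_t\rangle}{\|F(w)+a_t\|^2}.$$
By (4.2), uniformly in $n$ and $\epsilon$,
$$t\,\Gamma_n(t)=J(w,g)/\|F(w)\|^2+O(1/t).$$
Hence there are $c_1,c_2>0$ and $t_0\ge2$ such that $\Gamma_n$ is continuous and $c_1\le t\Gamma_n(t)\le c_2$ on $[t_0,\infty)$.

Once $\gamma_n\le c_1/t_0$, the intermediate value theorem gives $t\ge t_0$ with $\Gamma_n(t)=\gamma_n$. Necessarily $t\ge c_1/\gamma_n$. The projection error therefore satisfies
$$\|a_t\|\le K_2\gamma_nR_n=K_2\epsilon\,\varepsilon_n,$$
with $K_2$ independent of $n$ and $\epsilon$. For $\epsilon=1/K_2$, a tail of $\{x^n\}$ is a run of the algorithm. □

For instance, let $\varepsilon_n=n^{-p}$ and $\gamma_n=\bar\gamma n^{-q}$, with $\bar\gamma>0$ and $q\ge0$. Convergence is guaranteed for all admissible problems, errors and starting indices exactly when $p>1+q$.

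**Example 4.3 (a discontinuous limit for $\gamma=0$).** Take any parameters satisfying (III), with $\gamma_n=\varepsilon_n=0$. Let $F(x)=(\mu x_1,0)$ on $\mathbb R^2$.

First run the algorithm without constraints from $x^0=x^1=(1,0)$. By Theorem 3.8, $\omega_1^n\to0$. So $m=\max_n\omega_1^n\ge1$ exists. Let $N$ be the first index at which it is attained, and put
$$C=\{x\in\mathbb R^2:x_1+x_2\le(1-\mu)m\}.$$
With this constraint, the run from $(1,0)$ is unchanged and converges to $(0,0)$.

Now start from $x^0=x^1=(1,\epsilon)$ with small $\epsilon>0$. Then $a^n=0$ for $n<N$, while $a^N=(\epsilon/2,\epsilon/2)$ and $r_1^N=\mu m+\epsilon/2$. Formula (3.2) gives
$$t_N=1+\mu r_1^N/\epsilon,\qquad g_2^N=t_N\epsilon/2\ge\mu^2/2.$$
Since $g_2^n=t_na_2^n\ge0$ for all $n$, (3.7) shows that $x_2^n$ is nonincreasing. Its limit is at most $\epsilon-\alpha_N\mu^2/2$. Letting $\epsilon\downarrow0$, we see that $\Phi_0$ is discontinuous. This applies both to SEGA and to the algorithm of [4].

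**Example 4.4 (the order of the Hölder exponent).** Let $\mu=0.9$, $\alpha_n=1$ and $\theta_n=\delta_n=\varepsilon_n=0$. Then $x^{n+1}=U_\gamma(x^n)$, and $\Phi_\gamma$ is a function of $x^1$ alone. Take
$$C=\{x\in\mathbb R^2:x_1\ge0,\ x_2\le0\},\qquad F(x)=\tfrac14\big(3x_1-x_2,\ x_1+3[x_2]_+\big).$$
The mapping $F$ is monotone, with $L\le\sqrt{11}/4<\mu$. We have $S=\{0\}\times(-\infty,0]$, and (3.12) holds by Remark 3.10.

The map $U_\gamma$ is positively homogeneous. By (3.2), it never increases the second coordinate. The second coordinate of $U_\gamma(1,1/30)$ is $-1/32$, so $\|\Phi_\gamma(1,1/30)\|\ge1/32$.

For $1<\zeta\le7/5$ and $w=(1,\zeta)$, we have $y=(\frac{1+\zeta}4,0)$ and $a=(0,\frac{\zeta-1}4)$. Therefore
$$U_\gamma(1,\zeta)=\frac{13-3\zeta}{16}\Big(1,\ \min\Big\{\frac{15\zeta-1}{13-3\zeta},\frac{\gamma H(\zeta)}{\zeta-1}\Big\}\Big),\qquad H(\zeta)=\frac{4(3-\zeta)^2+64\zeta^2}{13-3\zeta}.$$
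The first entry of the minimum exceeds $7/5$.

Let $I=[1/30,7/5]$ and let $\gamma>0$ be small. For $s\in I$, the map $\zeta\mapsto1+\gamma H(\zeta)/s$ is a contraction of $[1,7/5]$. Denote its fixed point by $G(s)>1$. Since $H$ is smooth, $G:I\to I$ has Lipschitz constant at most $K\gamma<1$, with $K$ absolute. Moreover,
$$U_\gamma(1,G(s))=\frac{13-3G(s)}{16}\,(1,s),\qquad\frac12\le\frac{13-3G(s)}{16}\le\frac58.$$
Let $\zeta_*$ be the fixed point of $G$, and put $\zeta_n=G^n(1/30)$. Then
$$|\zeta_n-\zeta_*|\le2(K\gamma)^n,\qquad\Phi_\gamma(1,\zeta_*)=0,\qquad\|\Phi_\gamma(1,\zeta_n)\|\ge2^{-n}/32.$$
Hence no Hölder exponent of $\Phi_\gamma$ near $(1,\zeta_*)$ exceeds $\log2/\log(1/(K\gamma))$. This matches the order in Theorem 3.9(2).

**Remark 4.2.** The experiments in [5] use $\mu=0.9$ and $\gamma=0.004$, for which $\Lambda\approx390$. The value $\gamma=0.049$ is also admissible there and gives $\Lambda\approx37$. These are worst-case sensitivities of one step, and they do not measure the speed of convergence.

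## 5. Conclusion

The enlarged half-space turns the possibly discontinuous subgradient extragradient step into a Lipschitz map. For $\lambda L\le\mu<1$ and $0<\gamma\le1-\mu$, its exact worst-case constant is $(1+\mu)\sigma^2/\gamma+2\sigma$. The same factor $1/\gamma$ governs the projection errors that DIRPA tolerates and, under an error bound, the regularity of its limit. Theorem 3.8 allows the self-adaptive step-size, whereas Theorem 3.9 assumes that it stays constant. We have not determined how the limit depends on the starting points when the step-size changes.
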